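# A Sharp Threshold for the Benefit of the Critic in Two Time-Scale Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods are preferred to REINFORCE because a learned critic is expected to save samples. The standard finite-time analysis charges the critic's error to the actor, so it cannot show such a saving when the value function must be learned nonparametrically. We determine when the saving exists. Consider an average-reward problem on $[0,1)^d$ with mixing parameter $\tau$ and a smooth policy class with a nondegenerate optimum. Let the value function be $p$-Hölder, and let the score $\nabla_\theta\log\mu_\theta$ of the stationary density be $q$-Hölder. Allow $\tau$ to be as large as a small power of the trajectory length $n$. If $p+q>d/2$, the classical one-step two time-scale actor-critic algorithm, with averaged output, has optimality gap $O(1/n)$ with a constant independent of $\tau$. If $p+q<d/2$, every algorithm has worst-case gap $\Omega(\tau/n)$. For actor-only methods the optimal gap is always $\tilde\Theta(\tau/n)$. Thus the classical algorithm removes the mixing time above the threshold, and no algorithm can remove it below.

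## 1 Introduction

Actor-only methods such as REINFORCE [29, 1] estimate the policy gradient by correlating each action with the rewards that follow it. Their variance grows with the time over which an action can matter. Actor-critic (AC) methods [11, 24] replace those rewards by the prediction of a critic trained with temporal difference (TD) learning. This removes the long sum, but the critic must be learned from the same data. Whether the exchange is profitable is a basic question about the method.

Wu, Zhang, Xu and Gu [30] gave a finite-time analysis of the online one-step algorithm with a linear state-value critic and a single Markovian trajectory. After $n$ steps, their bound on the squared gradient is $\tilde O(n^{-2/5})+O(\epsilon_{\rm app})$, where $\epsilon_{\rm app}$ is the approximation error of the critic. They observed that this rate is slower than the one known for REINFORCE. Later work closed the gap in the exponent [4, 5, 20], but kept the critic's error as an additive term.

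On a continuous state space this term is a serious obstacle. A $p$-Hölder value function cannot be estimated with mean squared error of smaller order than $n^{-2p/(2p+d)}$, because nonparametric regression is a special case [23]. REINFORCE pays no such price. One might conclude that a critic is a liability unless it is nearly parametric.

We show that this conclusion is false, and we find where it becomes true. Our contributions are as follows.

* We prove that the one-step AC algorithm attains the optimality gap $O(1/n)$, free of the mixing time, whenever $p+q>d/2$. Here $q$ is the smoothness of the stationary score, a function the algorithm never estimates. We identify the exact leading constant. Without any curvature assumption, the algorithm finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-2})$ samples for fixed $\tau$, with no approximation floor.

* We prove that the threshold is sharp. If $p+q<d/2$, no learner improves on REINFORCE by more than a logarithmic factor in the worst case. This includes model-based learners and learners that choose arbitrary actions. We also prove that actor-only methods pay for the mixing time at every level of smoothness.

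* Our analysis does not transfer the critic's mean squared error to the actor. A linear functional of the critic's own update cancels that error to first order. This permits a critic with nearly as many parameters as there are samples.

**Notation.** $\|\cdot\|$ is the Euclidean norm. Integrals, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on the state space. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_{C^p}$ for the Hölder norm. The gradient $\nabla$ is always taken in $\theta$. Constants $c,C>0$ and the symbols $O,\Omega,\Theta$ depend only on the fixed parameters $d,D,p,q,R,\kappa,\sigma$ introduced below, and never on $\tau$ or $n$. A tilde hides logarithms. We write $X\lesssim Y$ for $X\le(\tau\log n)^C\,Y$.

## 2 Related work

**Analysis of actor-critic methods.** The rate of [30] was improved to $\tilde O(n^{-1/2})$ for single time-scale schedules [4, 5, 20], up to the critic's approximation error. Compatible action-value features [25, 11] remove that error by using a different critic [27]. Recent global guarantees for tabular problems include [8, 14]. Kumar et al. [13] suggested that the critic's bias, rather than its variance, should govern the actor. These works do not prove a separation from all actor-only methods.

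**Benefits of a critic.** Variance reduction by baselines and critics is analyzed in [7], and for entropy-regularized finite problems in [15]. Cheikhi and Russo [3] show that batch tabular TD can estimate advantages with an error free of the horizon. They also remark that this benefit can vanish when the state representation is too rich. Our threshold makes that observation quantitative for policy optimization. Kallus and Uehara [10] compute efficiency bounds for policy gradients in Markov and non-Markov models. Their estimator, like that of [31], fits several nuisance functions and has an error controlled by products of their errors. For $p$- and $q$-Hölder functions fitted at their optimal rates, such a product is $o(n^{-1/2})$ only if $pq>d^2/4$. When $p=q$, our condition asks for half as much smoothness.

**Semiparametric estimation.** The threshold $p+q=d/2$ is known for doubly robust functionals of independent data [22]. There it is reached by higher-order influence functions or, in some cases, by cross-fitted series estimators; see [19]. We borrow the random-sign prior from [22]. The product form of the bias of series estimators goes back to [18], and its analogue for linear TD methods appears in [26]. The stationary score was used for policy gradients in [17], and identities close to our (1) appear in [17, 28]. Two things are new here. An online algorithm with a moving policy reaches the threshold without any correction step. Below the threshold, the loss is a factor of the mixing time, and the exponent of $n$ is unchanged.

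**Two time-scale stochastic approximation.** We use iterate averaging [21] and the Poisson equation method [2]. Our cancellation is a version of the decoupling transformation of [12]. In our setting the dimension of the fast variable grows almost linearly with $n$.

## 3 Preliminaries

### 3.1 Markov decision processes

The state space is $[0,1)^d$, the action space is finite, and $s_0$ is uniform. Given $(s,a)$, the environment draws a reward $r$ with $|r|\le R$ and a next state $s'$ with density $P(s'|s,a)$. We write $O=(s,a,r,s')$ and $O_t=(s_t,a_t,r_t,s_{t+1})$. The policy $\pi_\theta(a|s)$ has an unconstrained parameter $\theta$ of dimension at most $D$.

Let $P_\theta$, $r_\theta(s)$ and $\mu_\theta(s)$ be the Markov operator, mean reward and stationary density under $\pi_\theta$. Let $\mathbb E_\theta$ denote expectation over a stationary tuple $O$. The average reward and the value function are defined by
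$$J(\theta)=\mathbb E_\theta[r],\qquad V_\theta=r_\theta-J(\theta)+P_\theta V_\theta,\qquad \int V_\theta=0 .$$

### 3.2 Policy gradient and the stationary score

The policy score and the *stationary score* are
$$\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s),\qquad g_\theta(s)=\nabla\log\mu_\theta(s).$$
It is convenient to store an average-reward estimate and a value estimate in one function $x$, whose integral is the former. Its TD error is
$$\delta(O,x)=r-\int x+x(s')-x(s).$$
The exact critic is $x^\theta=J(\theta)+V_\theta$. Its error $\delta_\theta(O)=\delta(O,x^\theta)$ has mean zero given $s$ under $\pi_\theta$. Differentiating $\mathbb E_\theta\,\delta(O,x)=J(\theta)-\int x$ gives
$$\nabla J(\theta)=\mathbb E_\theta\big[(\psi_\theta(s,a)+g_\theta(s))\,\delta(O,x)\big]\qquad\text{for every bounded }x.\tag{1}$$
For $x=x^\theta$ the term with $g_\theta$ vanishes, and (1) becomes the policy gradient theorem [25].

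### 3.3 General and actor-only learners

A *learner* knows the policy class, chooses $n$ actions by any history-dependent randomized rule, and outputs a parameter $\hat\theta$. It is *actor-only* if at each step it chooses $\theta_t$, the action is drawn from $\pi_{\theta_t}$, and it observes only $a_t$, $r_t$ and $\psi_{\theta_t}(s_t,a_t)$. REINFORCE with a state-independent baseline is actor-only.

### 3.4 The two time-scale actor-critic algorithm

Divide the state space into $k=m^d$ equal cubes. Let $\mathcal X$ be the space of functions that are polynomials of degree at most $\lceil\max(p,q)\rceil$ on each cube. Let $\phi$ be an orthonormal basis of $\mathcal X$ whose elements are each supported on one cube.

**Algorithm 1.** Set $\theta_0=0$, $\omega_0=0$, $\eta_0=0$. For $t=0,\dots,n-1$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, observe $r_t$ and $s_{t+1}$, and update
$$\begin{aligned}
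\delta_t&=r_t-\eta_t+\phi(s_{t+1})^\top\omega_t-\phi(s_t)^\top\omega_t, &\qquad \eta_{t+1}&=\eta_t+\beta(r_t-\eta_t),\\
\omega_{t+1}&=\omega_t+\beta\,\delta_t\,\phi(s_t), & \theta_{t+1}&=\theta_t+\alpha\,\delta_t\,\psi_{\theta_t}(s_t,a_t).
\end{aligned}$$
Output the mean $\bar\theta$ of $\theta_t$ over $n_0\le t<n$, where $n_0=\lceil n/\log n\rceil$.

These are the updates studied in [30], with constant step sizes and no projection. Each step changes only a bounded number of critic weights.

## 4 Main theory

We first state the assumptions. We then give the guarantees for the actor and the critic, followed by the lower bounds.

### 4.1 Assumptions and propositions

Fix $p,q>0$ and $R\ge12$.

**Assumption 4.1 (Mixing).** $\tau^{-1}\le P(s'|s,a)\le\tau$ for all $s,a,s'$.

Under this assumption, every $\pi_\theta$ is within $(1-1/\tau)^t$ of stationarity in total variation after $t$ steps. The transition density need not be continuous.

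**Assumption 4.2 (Policy).** The first three $\theta$-derivatives of $\log\pi_\theta(a|s)$ are bounded by $R$.

**Assumption 4.3 (Smoothness).** For all $\theta$, the norms $\|V_\theta\|_{C^p}$, $\|g_\theta\|_{C^q}$ and $\|\nabla V_\theta\|_\infty$ are at most $R$.

Since $R$ is fixed while $\tau$ may be large, this describes the situation that motivates a critic. The chain can have a long memory, but value differences are moderate.

**Assumption 4.4 (Curvature).** $J$ has a global maximizer $\theta^*$ with $\|\theta^*\|\le1/4$, and $\nabla^2J(\theta)\preceq-I/R$ for $\|\theta\|\le1$.

Let $\mathfrak M(\tau)$ be the class of instances, each consisting of an environment and a policy class, that satisfy all four assumptions.

The next proposition explains why the stationary score matters. It applies to any bounded features.

**Proposition 4.5.** Suppose Assumptions 4.1 and 4.2 hold. Let $\hat V\in\operatorname{span}\phi$ and $\hat\delta=r-J(\theta)+\hat V(s')-\hat V(s)$. If $\hat V$ is a TD fixed point, meaning $\mathbb E_\theta[\phi(s)\hat\delta]=0$, then
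$$\big\|\mathbb E_\theta[\psi_\theta\hat\delta]-\nabla J(\theta)\big\|\le2\,\|\hat V-V_\theta\|_{L^2(\mu_\theta)}\;\inf_w\|g_\theta-w\|_{L^2(\mu_\theta)},$$
where the coordinates of $w$ range over $\operatorname{span}(1,\phi)$.

For our features the bias is therefore of order $k^{-(p+q)/d}$. With fewer than $n$ features, this can be polynomially smaller than $n^{-1/2}$ exactly when $p+q>d/2$. The difficulty is to show that the online algorithm tolerates so many features.

When $p+q>d/2$, fix $\kappa\in(0,1/4)$ so small that
$$(1-3\kappa)\min(p,q)/d\ge\kappa,\qquad(1-3\kappa)(p+q)/d\ge1/2+\kappa .$$
For $\sigma\in(0,1)$, set
$$\alpha=n^{-\sigma},\qquad\beta=\alpha^{1-\kappa},\qquad m=\big\lceil\alpha^{-(1-3\kappa)/d}\big\rceil.\tag{2}$$
This tuning uses neither $\tau$ nor $R$.

*Every result below holds for $n\ge C$ and $25\le\tau\le n^c$, for suitable constants $c,C>0$, uniformly over instances.*

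### 4.2 Convergence of the actor

The first theorem needs no curvature.

**Theorem 4.6.** Suppose Assumptions 4.1–4.3 hold and $p+q>d/2$. With the tuning (2),
$$\frac1n\sum_{t<n}\mathbb E\|\nabla J(\theta_t)\|^2\lesssim n^{-(1-\sigma)}+n^{-\sigma}.$$

For $\sigma=1/2$ and fixed $\tau$, this gives $\tilde O(\epsilon^{-2})$ samples for squared gradient $\epsilon$, with no approximation floor.

The second theorem is our main upper bound. Define
$$\Xi_\theta(O)=(\psi_\theta+g_\theta)\,\delta_\theta(O)+\nabla\delta_\theta(O),\qquad \Sigma=\mathbb E_{\theta^*}[\Xi_{\theta^*}\Xi_{\theta^*}^\top],\qquad H=-\nabla^2J(\theta^*).$$

**Theorem 4.7.** Suppose Assumptions 4.1–4.4 hold and $p+q>d/2$. Use the tuning (2) with $1/(1+2\kappa)<\sigma<1$. Then
$$\mathbb E\big[J(\theta^*)-J(\bar\theta)\big]=\frac{\operatorname{tr}(H^{-1}\Sigma)+o(1)}{2n},\qquad\operatorname{tr}(H^{-1}\Sigma)\le100R^5 .$$

### 4.3 Convergence of the critic

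Let $x_t=\eta_t+\phi^\top\omega_t-\int\phi^\top\omega_t$, so that $\delta_t=\delta(O_t,x_t)$. Let $N=\lceil\tau^2\log^2n/\beta\rceil$.

**Theorem 4.8.** Under the conditions of Theorem 4.6, with probability $1-n^{-\omega(1)}$,
$$\max_{t\le n}\|x_t\|_\infty\lesssim1,\qquad\max_{N\le t\le n}\|x_t-x^{\theta_t}\|_\infty\lesssim\alpha^\kappa .$$

**Remark 4.9.** The exponent $\kappa$ may be arbitrarily small, so this is a weak guarantee. The actor nevertheless attains the parametric rate. An analysis that adds the critic's mean squared error to the actor's bound, as in [30], cannot give Theorem 4.7, because no critic has error $O(1/n)$ uniformly over $\mathfrak M(\tau)$.

### 4.4 Lower bounds and sample complexity

Let $\mathcal R_n(\tau)=\inf\sup_{\mathfrak M(\tau)}\mathbb E[J(\theta^*)-J(\hat\theta)]$, with the infimum over all learners. Let $\mathcal R_n^{\rm actor}(\tau)$ be the same quantity for actor-only learners.

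**Theorem 4.10.**

(a) If $p+q<d/2$, then $\mathcal R_n(\tau)=\Omega(\tau/n)$.

(b) For all $p,q$, we have $\mathcal R^{\rm actor}_n(\tau)=\Omega(\tau/n)$.

(c) For all $p,q$, we have $\mathcal R_n(\tau)=\Omega(1/n)$.

**Proposition 4.11.** For all $p,q$, a version of REINFORCE has expected gap $O(\tau\log n/n)$ on $\mathfrak M(\tau)$.

Together with Theorem 4.7, these results give the dichotomy.

**Corollary 4.12.** The optimal worst-case gaps are as follows.

| | All learners | Actor-only learners |
|---|---|---|
| $p+q>d/2$ | $\Theta(1/n)$, attained by Algorithm 1 | $\tilde\Theta(\tau/n)$ |
| $p+q<d/2$ | $\tilde\Theta(\tau/n)$, attained by REINFORCE | $\tilde\Theta(\tau/n)$ |

**Remark 4.13.** For accuracy $\epsilon\le\tau^{-C}$, the sample complexity is $\Theta(1/\epsilon)$ above the threshold and $\tilde\Theta(\tau/\epsilon)$ below it. Taking $\tau=n^c$ makes the separation polynomial in $n$.

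**Remark 4.14.** Only the sum $p+q$ matters. If $q\ge d/2$, Algorithm 1 is optimal however small $p>0$ is. The benefit of a critic is therefore not determined by how well the value function can be learned.

## 5 Conclusion and discussion

We found the smoothness at which a critic starts to remove the mixing time from policy optimization, and showed that the classical one-step algorithm succeeds everywhere above it.

Several questions remain open. We do not treat the boundary $p+q=d/2$, and a factor $\log n$ separates the bounds of order $\tau/n$. The exponent $c$ is not optimized, and it shrinks near the threshold. The upper bounds use transition densities bounded above and below, and their tuning uses $n$, $p$ and $q$.

## A Proof Sketch

**Upper bounds.** By (1), the actor's update would be unbiased for every critic if it contained the extra term $g_\theta(s_t)\delta_t$. The critic accumulates $\phi(s_t)\delta_t$. Hence, for any $w\in\mathcal X$, the sum of $w(s_t)\delta_t$ telescopes. We choose $w$ close to $g_\theta$ and insert this sum into the actor's update, at the cost of a boundary term. The remaining bias is a product of two approximation errors.

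The other issue is Markovian noise. One update changes the critic by about $\beta k$ on the cube just visited, which is far above the target accuracy. However, the next state lies in that cube with probability at most $\tau/k$. The resulting bias is of order $\beta$, whatever the number of features.

**Lower bound.** We hide one bit in the fine structure of the state, under a random encoding. The bit persists for about $\tau$ steps. It is weakly correlated with the starting point of a random walk driven by the actions, and it weakly affects the rewards. The two correlations have product about $n^{-1/2}$, and together they change $\nabla J$ by about $\sqrt{\tau/n}$. When $p+q<d/2$, the smoothness constraints allow many more cubes than samples, so the encoding cannot be learned.

## B Preliminary Lemmas

Only finitely many exponents are hidden in $\lesssim$, and none depends on $c$. We choose $c$ so small that each hidden factor, multiplied by any of the negative powers of $n$ below, tends to zero. "With high probability" (w.h.p.) means with probability $1-n^{-\omega(1)}$, so we may intersect polynomially many such events. To avoid incomplete blocks, we let Algorithm 1 run until time $2n$ and prove all estimates up to that time.

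Put $\varepsilon=\alpha^\kappa$. The tuning (2) gives
$$\sqrt{\beta k}+\alpha/\beta+m^{-p}+m^{-q}+\sqrt\alpha\lesssim\varepsilon,\qquad\beta+m^{-p-q}\lesssim\varepsilon\sqrt\alpha .\tag{3}$$

### B.1 Probabilistic lemmas

**Lemma B.1.** We have $\tau^{-1}\le\mu_\theta\le\tau$. There is an operator $Z_\theta$ with $(I-P_\theta)Z_\theta f=f-\int\mu_\theta f$ such that $Z_\theta-I$ has an integral kernel. This kernel, the kernel of $P_\theta$, and $\mu_\theta,r_\theta,V_\theta,J(\theta)$ are bounded and Lipschitz in $\theta$, as are their first two $\theta$-derivatives. All these bounds are $\lesssim1$, uniformly in the states.

*Proof.* Stationarity gives the bounds on $\mu_\theta$. Let $Q_\theta f=P_\theta f-\tau^{-1}\int f$. This is a nonnegative kernel of mass $1-1/\tau$, so $Z_\theta=(I-Q_\theta)^{-1}$ has norm $\tau$ on bounded functions. Integrating $(I-Q_\theta)Z_\theta f=f$ against $\mu_\theta$ gives $\int\mu_\theta f=\tau^{-1}\int Z_\theta f$. The stated equation follows.

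The kernel of $Z_\theta-I=Z_\theta Q_\theta$ is at most $\tau^2$, and $V_\theta=Z_\theta r_\theta-\int Z_\theta r_\theta$. By Assumption 4.2, the first three derivatives of $\pi_\theta(a|s)$ are at most $C\pi_\theta(a|s)$. This gives the claims for $P_\theta$ and $r_\theta$. The others follow from $\partial Z_\theta=Z_\theta(\partial P_\theta)Z_\theta$ and the product rule. ∎

**Lemma B.2 (Freedman [6]).** Let $X_j$ be martingale differences with $|X_j|\le B$, and let $S$ be the sum of their conditional variances. Then
$$\mathbb P\Big(\Big|\sum X_j\Big|\ge y,\ S\le v\Big)\le2\exp\Big(-\frac{y^2}{2v+2By/3}\Big).$$

In particular, suppose adapted variables $Y_j\in[0,B]$ have conditional means whose sum is at most a deterministic $M$. Then $\sum Y_j\lesssim M+B$ w.h.p.

### B.2 Stability of the critic

Let $\Pi$ be the orthogonal projection onto $\mathcal X$, with kernel $\mathcal K(s,s')=\phi(s)^\top\phi(s')$. This kernel vanishes unless $s$ and $s'$ share a cube, and $\int\mathcal K(s,\cdot)=1$. Equivalence of norms on polynomials, together with Taylor's theorem, gives
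$$|\mathcal K|\le Ck,\qquad\|\Pi f\|_\infty\le C\|f\|_\infty,\qquad\|f-\Pi f\|_\infty\le Cm^{-p}\|f\|_{C^p},$$
and likewise with $q$ in place of $p$. The updates of $\eta_t$ and $\omega_t$ combine into
$$x_{t+1}=x_t+\beta h(O_t,x_t),\qquad h(O,x)=\delta(O,x)\,\mathcal K(s,\cdot)-\big(x(s')-x(s)\big),\tag{4}$$
where the last term is a constant function. That term has stationary mean zero.

Define $L_\theta x=\int x+x-P_\theta x$, so that $\mathbb E_\theta[\delta(O,x)\mid s]=L_\theta(x^\theta-x)(s)$. On $\mathcal X$, define
$$A_\theta x=\Pi(\mu_\theta L_\theta x),\qquad T_\theta=I-\beta A_\theta .$$
Then $\mathbb E_\theta h(O,x)=\Pi(\mu_\theta r_\theta)-A_\theta x$. A star on an operator denotes its $L^2$ adjoint, so $A_\theta^*w=\Pi L_\theta^*(\mu_\theta w)$.

**Lemma B.3.** In both the $L^2$ and the supremum norm, $T_\theta^j$ and $(T_\theta^*)^j$ have operator norm $\lesssim e^{-\beta j/(8\tau^2)}$. Consequently $A_\theta^{-1}=\beta\sum_jT_\theta^j$ and its adjoint have norm $\lesssim1$.

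*Proof.* We omit $\theta$. Write $x=\eta+f$ with $\eta=\int x$, and use the inner product with $\|x\|_\diamond^2=\|f\|_2^2+\tau^4\eta^2$. Since $\int Ax=\eta$,
$$\begin{aligned}\langle x,Ax\rangle_\diamond&=\tfrac12\mathbb E_\theta\big(f(s')-f(s)\big)^2+\eta\int\mu f+\tau^4\eta^2\\&\ge\tau^{-2}\|f\|_2^2-\tau|\eta|\,\|f\|_2+\tau^4\eta^2\ \ge\ \frac{\|x\|_\diamond^2}{2\tau^2}.\end{aligned}$$
Here we used that $(s,s')$ has density at least $\tau^{-2}$. Because $\|A\|_\diamond\lesssim1$, it follows that $\|T\|_\diamond\le1-\beta/(4\tau^2)$. Thus $T^j$ and its adjoint have $L^2$ norm $\lesssim e^{-\beta j/(4\tau^2)}$.

Next write $T=S+\beta E$, where $Sx=x-\beta\Pi(\mu x)$ and $Ex=\Pi\big(\mu(Px-\int x)\big)$. The operator $S$ is self-adjoint, acts on each cube separately, and has spectrum in $[0,1-\beta/\tau]$. Norm equivalence on each cube gives $\|S^j\|_{\infty\to\infty}\le Ce^{-\beta j/\tau}$. Both $E$ and $E^*$ map $L^2$ to bounded functions with norm $\lesssim1$. The identity
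$$T^j=S^j+\beta\sum_{i<j}S^{j-1-i}ET^i$$
now gives $\|T^j\|_{\infty\to\infty}\lesssim(1+\beta j)e^{-\beta j/(4\tau^2)}$, which suffices. The same argument applies to $T^*=S+\beta E^*$. ∎

### B.3 The TD fixed point and its dual

Define $\bar x_\theta=A_\theta^{-1}\Pi(\mu_\theta r_\theta)$ and, coordinatewise, $w_\theta=(A_\theta^*)^{-1}\Pi L_\theta^*(\mu_\theta g_\theta)$.

**Lemma B.4.** We have $\|\bar x_\theta-x^\theta\|_\infty\lesssim m^{-p}$ and $\|w_\theta-g_\theta\|_\infty\lesssim m^{-q}$. For all $\theta,\vartheta$ and all $x\in\mathcal X$,
$$\big\|\mathbb E_\theta[(\psi_\theta+w_\vartheta(s))\,\delta(O,x)]-\nabla J(\theta)\big\|\lesssim m^{-p-q}+\|\theta-\vartheta\|\,\|x-x^\theta\|_\infty .$$

*Proof.* The first two bounds follow from Lemma B.3 and the identities
$$A_\theta(\bar x_\theta-\Pi x^\theta)=\Pi\big(\mu_\theta L_\theta(x^\theta-\Pi x^\theta)\big),\qquad A_\theta^*(w_\theta-\Pi g_\theta)=\Pi L_\theta^*\big(\mu_\theta(g_\theta-\Pi g_\theta)\big).$$
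Lemmas B.1 and B.3, with the formula for a difference of inverses, give $\|w_\theta-w_\vartheta\|_\infty\lesssim\|\theta-\vartheta\|$.

By definition, $\int\mu_\theta(w_\theta-g_\theta)L_\theta z=0$ for every $z\in\mathcal X$. By (1), the vector to be bounded is $\int\mu_\theta(w_\vartheta-g_\theta)L_\theta(x^\theta-x)$. It therefore equals
$$\int\mu_\theta(w_\theta-g_\theta)L_\theta(x^\theta-\Pi x^\theta)+\int\mu_\theta(w_\vartheta-w_\theta)L_\theta(x^\theta-x).$$
These two integrals give the two stated terms. ∎

## C Proof of Main Theorems and Propositions

Let $\mathcal F_j$ be the history up to and including $s_j$, so that $\theta_j$ and $x_j$ are $\mathcal F_j$-measurable. Let $I_j$ be the indicator of the cube containing $s_j$. The following two lemmas are proved in Appendix D. The factors hidden in their hypotheses are deterministic.

**Lemma C.1 (Markovian noise).** Fix times $u<t$, with $\ell=t-u$, and numbers $B_2\le B_\infty$. For $u\le j<t$, let $G_j$ be an $\mathcal F_j$-measurable function of $O$. Let $W_j\ge0$ be an $\mathcal F_u$-measurable function of $s$ with $\|W_j\|_2\lesssim B_2$ and $\|W_j\|_\infty\lesssim B_\infty$. W.h.p. the following implication holds. If, for all $O$ and all indices in this range,

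(i) $|G_j(O)|\lesssim W_j(s)$, and

(ii) $|G_{j+1}(O)-G_j(O)|\lesssim\beta B_\infty\big(1+kI_j(s)+kI_j(s')\big)$ and $\|\theta_{j+1}-\theta_j\|\lesssim\beta$,

then
$$\Big|\sum_{j=u}^{t-1}\big(G_j(O_j)-\mathbb E_{\theta_j}G_j\big)\Big|\lesssim B_2\sqrt\ell+B_\infty(1+\beta\ell).$$

**Lemma C.2 (Linear functionals of the critic).** Fix $u\le t\le u+N$ and $\nu\in\{1,k\}$. Let $\vartheta$ and $w\in\mathcal X$ be $\mathcal F_u$-measurable, with $\|w\|_1\lesssim1$ and $\|w\|_\infty\lesssim\nu$. W.h.p., if $\|x_j\|_\infty\lesssim1$ for $u\le j<t$, then
$$\big|\big\langle w,\ x_t-\bar x_\vartheta-T_\vartheta^{t-u}(x_u-\bar x_\vartheta)\big\rangle\big|\lesssim\sqrt{\beta\nu}+\max_{u\le j\le t}\|\theta_j-\vartheta\| .$$

### C.1 Proof of Proposition 4.5

By (1) and the fixed-point equation,
$$\mathbb E_\theta[\psi_\theta\hat\delta]-\nabla J(\theta)=-\mathbb E_\theta[g_\theta\hat\delta]=\mathbb E_\theta[(w-g_\theta)\hat\delta].$$
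The conditional mean of $\hat\delta$ given $s$ is $(P_\theta-I)(\hat V-V_\theta)$. Since $P_\theta$ has norm one on $L^2(\mu_\theta)$, Cauchy–Schwarz finishes the proof. ∎

### C.2 Proof of Theorem 4.8

By Lemma B.3 there is $X\lesssim1$ with $\|T_\theta^j\bar x_\theta\|_\infty\le X$ for all $\theta$ and all $j\ge0$. We show by induction that $\|x_t\|_\infty\le2X+1$.

For each $t$, apply Lemma C.2 with $u=\max(0,t-N)$, $\vartheta=\theta_u$, $\nu=k$ and each $w=\sqrt k\,\phi_i$. Work on the intersection of these events, and suppose the bound holds before time $t$. Then $\|\theta_j-\theta_u\|\lesssim\alpha N\lesssim\varepsilon$ for $u\le j\le t$. Every $z\in\mathcal X$ satisfies $\|z\|_\infty\le C\sqrt k\max_i|\langle\phi_i,z\rangle|$, so
$$\big\|x_t-\bar x_{\theta_u}-T_{\theta_u}^{t-u}(x_u-\bar x_{\theta_u})\big\|_\infty\lesssim\varepsilon .$$
If $u=0$, then $x_u=0$ and $\|x_t\|_\infty\le2X+o(1)$. If $u=t-N$, the term containing $T_{\theta_u}^N$ is at most $n^{-2}$, and $\|x_t\|_\infty\le X+o(1)$. This closes the induction.

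For $t\ge N$, the same display and Lemmas B.1 and B.4 give $\|x_t-x^{\theta_t}\|_\infty\lesssim\varepsilon$. ∎

### C.3 Proof of Theorem 4.6

All inequalities in this proof and the next hold w.h.p.

**Step 1: cancelling the critic's error.** Let $N\le u\le t$, and let $\vartheta$ be $\mathcal F_{u-N}$-measurable. Put
$$\Delta=\max_{u-N\le j\le t}\|\theta_j-\vartheta\|,\qquad G_j(O)=\psi_{\theta_j}(s,a)\,\delta(O,x_j)+\langle w_\vartheta,h(O,x_j)\rangle .$$
The updates give the exact identity
$$\alpha\sum_{j=u}^{t-1}G_j(O_j)=\theta_t-\theta_u+\frac\alpha\beta\langle w_\vartheta,x_t-x_u\rangle .$$
Apply Lemma C.2 with $\nu=1$ on the windows $[u-N,u]$ and $[t-N,t]$. This gives $\|\langle w_\vartheta,x_t-x_u\rangle\|\lesssim\sqrt\beta+\Delta$. Since $\alpha/\sqrt\beta\le\sqrt\alpha$,
$$\Big\|\theta_t-\theta_u-\alpha\sum_{j=u}^{t-1}G_j(O_j)\Big\|\lesssim\sqrt\alpha+\varepsilon\Delta .\tag{5}$$
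Lemma B.4, Theorem 4.8 and (3) give
$$\|\mathbb E_{\theta_j}G_j-\nabla J(\theta_j)\|\lesssim\varepsilon(\sqrt\alpha+\Delta).\tag{6}$$

By (4), whenever $\|x_j\|_\infty\lesssim1$ we have
$$|x_{j+1}(s)-x_j(s)|\lesssim\beta(1+kI_j(s)),\qquad\|\theta_{j+1}-\theta_j\|\lesssim\alpha .\tag{7}$$
So each coordinate of $G_j$ satisfies the hypotheses of Lemma C.1 with $B_2=B_\infty=1$. Combining that lemma with (5) and (6) shows that, for $t-u\le1/\alpha$,
$$\Big\|\theta_t-\theta_u-\alpha\sum_{j=u}^{t-1}\nabla J(\theta_j)\Big\|\lesssim\sqrt\alpha+\varepsilon\Delta .\tag{8}$$

**Step 2: reduction to inexact gradient ascent.** Fix a Lipschitz constant $L$ of $\nabla J$ with $R\le L\lesssim1$. Set
$$\ell_0=\lfloor1/(100L^3\alpha)\rfloor,\qquad\gamma=\alpha\ell_0,\qquad t_i=N+i\ell_0,\qquad y_i=\theta_{t_i}.$$
Then $N\le\ell_0$ and $1/\gamma\lesssim1$. Write
$$\Lambda_i=\|\nabla J(y_i)\|,\qquad\Delta_i=\max_{t_i\le t\le t_{i+1}}\|\theta_t-y_i\|,\qquad\Delta_{-1}=\max_{t\le N}\|\theta_t\|\lesssim\varepsilon .$$
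Use (8) with $u=t_i$ and $\vartheta=\theta_{u-N}$, for which $\Delta\le2\Delta_{i-1}+\Delta_i$. For some $\zeta\lesssim\sqrt\alpha$ and all $t_i\le t\le t_{i+1}$, we obtain
$$\|\theta_t-y_i-\alpha(t-t_i)\nabla J(y_i)\|\le2\gamma L\Delta_i+\gamma^2\Delta_{i-1}+\zeta .\tag{9}$$

Let $e_0=\Delta_{-1}$ and $e_{i+1}=e_i/2+2\zeta$. We claim that $\Delta_{i-1}\le2\gamma\Lambda_i+e_i$. This holds for $i=0$. If it holds for $i$, then (9) gives
$$\Delta_i\le(\gamma+2\gamma^3)\Lambda_i+2\gamma L\Delta_i+\gamma^2e_i+\zeta .$$
Using $\gamma L\le1/100$ and $\Lambda_i\le\Lambda_{i+1}+L\Delta_i$, we get $\Delta_i\le2\gamma\min(\Lambda_i,\Lambda_{i+1})+e_{i+1}$. This proves the claim. Substituting both bounds into (9) yields
$$y_{i+1}=y_i+\gamma(\nabla J(y_i)+\xi_i),\qquad\|\xi_i\|\le\frac{\Lambda_i}{16L^2}+\rho_i,\qquad\Delta_i\le\Lambda_i+\rho_i,\tag{10}$$
where $\rho_i\lesssim\sqrt\alpha+2^{-i}\varepsilon$.

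**Step 3: summation.** Smoothness of $J$ and (10) give
$$J(y_{i+1})-J(y_i)\ge\frac\gamma2\big(\Lambda_i^2-\|\xi_i\|^2\big)\ge\frac\gamma4\Lambda_i^2-\gamma\rho_i^2 .$$
The number of blocks is $\lesssim n\alpha$, and $|J|\le R$. Hence $\sum_i(\Lambda_i^2+\rho_i^2)\lesssim1+n\alpha^2$. Within block $i$ we have $\|\nabla J(\theta_t)\|\lesssim\Lambda_i+\rho_i$. Therefore
$$\frac1n\sum_{t<n}\|\nabla J(\theta_t)\|^2\lesssim\frac Nn+\frac{\ell_0}n(1+n\alpha^2)\lesssim\frac1{n\alpha}+\alpha .$$
Since $\nabla J$ is bounded, the exceptional event is negligible in expectation. ∎

### C.4 Proof of Theorem 4.7

**Step 1: localization.** If $\|y_i-\theta^*\|\le1/2$, then Assumption 4.4 and (10) give
$$\|y_{i+1}-\theta^*\|\le\Big(1-\frac\gamma{2R}\Big)\|y_i-\theta^*\|+\gamma\rho_i .$$
We have $\|y_0-\theta^*\|\le1/4+o(1)$ and $\max_i\rho_i=o(1)$, so this inequality holds for every $i$. The initial error becomes negligible after $\log^2n/\gamma$ blocks, which is $\lesssim1/\alpha$ steps. Thus $\|\theta_t-\theta^*\|\lesssim\sqrt\alpha$ for $n_0-N\le t\le n$.

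**Step 2: the leading martingale.** Use Step 1 of Section C.3 with $u=n_0$, $t=n$ and $\vartheta=\theta^*$. All sums below run over $n_0\le j<n$. By (5), (6) and the Lipschitz continuity of $\nabla^2J$,
$$\Big\|\sum G_j(O_j)\Big\|\lesssim\alpha^{-1/2},\qquad\|\mathbb E_{\theta_j}G_j+H(\theta_j-\theta^*)\|\lesssim\varepsilon\sqrt\alpha .\tag{11}$$

Differentiating $\mathbb E_\theta[\delta_\theta\mid s]=0$ shows that $\mathbb E_\theta[\Xi_\theta\mid s]=0$. Hence $S_n=\sum\Xi_{\theta_j}(O_j)$ is a sum of martingale differences. They are bounded by a constant, because
$$\nabla\delta_\theta=-\nabla J(\theta)+\nabla V_\theta(s')-\nabla V_\theta(s),\qquad|\delta_\theta|\le4R,\qquad\|\nabla J\|\le4R^2 .$$
At $\theta^*$ we have $\|\Xi_{\theta^*}\|\le10R^2$. Together with $\|H^{-1}\|\le R$, this proves the trace bound.

Set $\Psi=\nabla V_{\theta^*}+\big(\int g_{\theta^*}\big)V_{\theta^*}$ and
$$\tilde G_j(O)=G_j(O)-\Xi_{\theta_j}(O)+\Psi(s')-\Psi(s).$$
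Then $\mathbb E_{\theta_j}\tilde G_j=\mathbb E_{\theta_j}G_j$. By (4),
$$G_j(O)=\big(\psi_{\theta_j}+w_{\theta^*}(s)\big)\delta(O,x_j)-\Big(\int w_{\theta^*}\Big)\big(x_j(s')-x_j(s)\big).$$
So $\tilde G_j$ vanishes if $(\theta_j,x_j,w_{\theta^*})$ is replaced by $(\theta^*,x^{\theta^*},g_{\theta^*})$. Step 1, Theorem 4.8 and Lemma B.4 therefore give $\|\tilde G_j\|_\infty\lesssim\varepsilon$.

By (7), Lemma C.1 applies to $\tilde G_j$ with $W_j\equiv B_2=\varepsilon$ and $B_\infty=1$. It bounds the centered sum by $\varepsilon\sqrt n+1+\beta n$, up to hidden factors. The terms in $\Psi$ telescope. With (11) and (3), we conclude that
$$\big\|(n-n_0)H(\bar\theta-\theta^*)-S_n\big\|\lesssim\alpha^{-1/2}+n\varepsilon\sqrt\alpha=\sqrt n\,\Big(n^{-\frac{1-\sigma}2}+n^{-\frac{\sigma(1+2\kappa)-1}2}\Big).\tag{12}$$
Both exponents inside the parentheses are negative.

**Step 3: the expected gap.** Lemma B.2 gives $\|S_n\|\lesssim\sqrt n$. By (12) and Taylor's theorem, w.h.p.
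$$J(\theta^*)-J(\bar\theta)=\frac{S_n^\top H^{-1}S_n}{2(n-n_0)^2}+o(1/n),$$
with a deterministic bound on the remainder. The left side and the quadratic term are always bounded, so we may take expectations.

Finally, apply Lemma C.1 to the entries of $\Xi_{\theta_j}\Xi_{\theta_j}^\top$. With Step 1, this gives w.h.p.
$$\Big\|\sum\Xi_{\theta_j}(O_j)\Xi_{\theta_j}(O_j)^\top-(n-n_0)\Sigma\Big\|\lesssim\sqrt n+\beta n+n\sqrt\alpha .$$
Martingale differences are orthogonal, so $\mathbb E[S_nS_n^\top]=n(\Sigma+o(1))$. The theorem follows. ∎

### C.5 Proof of Theorem 4.10

We compare two mixtures of instances; see [16, Chapter 2] for the method and the divergence inequalities. Symbols introduced in this section are local to it. We first prove (a).

**Step 1: the instances.** Let $M=\lceil\sqrt\tau\rceil$. Let $m$ be the least multiple of $M$ for which $K:=m^d/M\ge7\tau n\log n$. Then $m^d\lesssim n$. Label the $m^d$ cubes by $\mathbb Z_M\times[K]$. Write a state as $s=(j,l,\xi)$, where $\xi\in[0,1)^d$ is its rescaled position inside cube $(j,l)$.

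Choose a smooth $b:[0,1)^d\to[-1,1]$ with the following properties:

* it has compact support in the interior;
* it is odd under $\xi_1\mapsto1-\xi_1$, and nonnegative for $\xi_1<1/2$;
* $\bar b:=\int b^2\ge1-1/\tau$;
* its derivatives of each fixed order $i$ are $O(\tau^i)$.

A step function smoothed over layers of width $1/(C\tau)$ has these properties. For signs $e\in\{\pm1\}^K$, let $\chi(s)=e_l\,b(\xi)$. Set
$$v=\frac1{\tau^2(\tau m)^p\log n},\qquad u=\frac1{20\,v\sqrt n}.$$

An action is a pair of signs $(a^1,a^2)$. Under $\pi_\theta$, for $\theta\in\mathbb R$, they are independent with means $\frac12\sin\theta$ and $\frac12\cos\theta$. Assumption 4.2 holds because $R\ge12$. The transitions are as follows.

* With probability $2/\tau$ there is a *reset*, and $s'$ has density $1+u\cos(2\pi j'/M)\chi(s')$.
* Otherwise $j'=j+a^1$, and $(l',\xi')$ has density $1+\chi(s)\chi(s')$ with respect to the uniform law.

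For $\iota\in\{\pm1\}$, the reward is $a^2+y$. Here $y$ is a sign with mean $\iota v\sin(2\pi j/M)\chi(s)$, drawn independently of the transition.

**Step 2: membership in $\mathfrak M(\tau)$.** Put $\zeta=\exp(2\pi\mathrm i/M)$, $\rho=(1-2/\tau)\bar b$, and
$$\lambda_\theta=\mathbb E\,\zeta^{a^1}=\cos\frac{2\pi}M+\frac{\mathrm i}2\sin\theta\,\sin\frac{2\pi}M,\qquad F_\theta=\frac{2u/\tau}{1-\rho\lambda_\theta}.$$
One step of the chain sends the density $1+\chi\operatorname{Re}(F\zeta^{-j})$ to one of the same form, with $F$ replaced by $\rho\lambda_\theta F+2u/\tau$. Also $P_\theta(\chi\zeta^j)=\rho\lambda_\theta\chi\zeta^j+\text{const}$. Therefore
$$\mu_\theta=1+\chi\operatorname{Re}(F_\theta\zeta^{-j}),\qquad V_\theta=\iota v\,\chi\operatorname{Im}\frac{\zeta^j}{1-\rho\lambda_\theta},$$
$$J_\iota(\theta)=\tfrac12\cos\theta+\iota\,\Gamma(\theta),\qquad\Gamma(\theta)=\tfrac12v\bar b\operatorname{Im}F_\theta .$$
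In particular, $J_\iota$ does not depend on $e$.

We have $|1-\rho\lambda_\theta|\ge2/\tau$, $|F_\theta|\le u$ and $|\partial_\theta F_\theta|\le u\tau$. Since $p+q<d/2$,
$$u\tau(\tau m)^q\lesssim m^{p+q}/\sqrt n\lesssim n^{(p+q)/d-1/2},$$
and so $u\tau(\tau m)^q=o(1)$. The functions $V_\theta$ and $g_\theta=\partial_\theta\mu_\theta/\mu_\theta$ vanish near the boundaries of the cubes. Differentiating inside each cube and interpolating between integer orders gives
$$\|V_\theta\|_{C^p}\le Cv\tau(\tau m)^p,\qquad\|g_\theta\|_{C^q}\le Cu\tau(\tau m)^q,\qquad\|\nabla V_\theta\|_\infty\le v\tau^2 .$$
All three are $o(1)$, so Assumption 4.3 holds. The transition density lies between $2(1-u)/\tau$ and $4/\tau+2M$, which gives Assumption 4.1. Finally, $\Gamma$ and its first two derivatives are $\lesssim n^{-1/2}$, and $J_\iota$ is $2\pi$-periodic. This gives Assumption 4.4.

**Step 3: separation.** Since $2/\tau\le1-\rho\cos(2\pi/M)\le23/\tau$,
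$$\Gamma'(0)=\frac{uv\,\bar b\,\rho\sin(2\pi/M)}{2\tau\,(1-\rho\cos(2\pi/M))^2}=\Theta\big(\sqrt{\tau/n}\big).$$
The function $\Gamma$ is odd. Evaluating $J_\iota$ at $\iota\Gamma'(0)$ gives $\max J_\iota\ge\frac12+\frac12\Gamma'(0)^2$. On the other hand, $J_++J_-\le1$ everywhere. Thus, for every $\theta$,
$$\big(\max J_+-J_+(\theta)\big)+\big(\max J_--J_-(\theta)\big)\ge\Gamma'(0)^2 .\tag{13}$$

Draw $e$ uniformly. We will show that the laws of the learner's output under $\iota=\pm1$ are within $1/4$ in total variation. By (13), the two expected gaps then sum to at least $\frac34\Gamma'(0)^2$, which proves (a).

**Step 4: removing adaptivity.** Write $\xi=(o,\bar\xi)$. Here $o=+1$ on the left half and $o=-1$ on the right half, and $\bar\xi$ is the point reflected into the left half. Then $\chi(s)=z\,b(\bar\xi)$, where $z=o\,e_l$ is the *hidden sign*. The chain can be generated as follows.

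* The pairs $(l_t,\bar\xi_t)$ are independent and uniform.
* At a step without a reset, $z_{t+1}$ copies $z_t$ with probability $b(\bar\xi_t)b(\bar\xi_{t+1})$.
* In all other cases, and at time $0$, the hidden sign is drawn afresh and uniformly.

Call a maximal interval of times joined by copies a *run*. Let $\mathcal G$ consist of all pairs $(l_t,\bar\xi_t)$ for $t\le n$ and all reset and copy indicators. Attach to each run, with hidden sign $z$, a random sign $\tilde z$ of mean $uz$. Attach to each time a random sign $\tilde y_t$ of mean $\iota vz_t$. Given the hidden signs, these attached signs are independent. None of these variables depends on the actions.

The interaction can be simulated from $\mathcal D=(\mathcal G,(o_t),(\tilde z),(\tilde y_t))$ without knowing $\iota$ or $e$. Draw $j_0$ uniformly. At a reset, use the sign $\tilde z$ of the new run and draw $j'$ with probabilities
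$$\frac1M\Big(1+\tilde z\,b(\bar\xi')\cos\frac{2\pi j'}M\Big).$$
At other steps put $j'=j+a^1$. Obtain $y_t$ by multiplying $\tilde y_t$ by an independent sign of mean $b(\bar\xi_t)\sin(2\pi j_t/M)$. These rules reproduce the transition and reward laws of Step 1. It therefore suffices to compare the laws $\mathbb P_\pm$ of $\mathcal D$.

**Step 5: the information bound.** Form the bipartite graph on runs and labels in which each time $t$ joins its run to $l_t$. The law of $(\mathcal G,(o_t))$ does not depend on $\iota$. Given these variables, the relations $o_t=z_te_{l_t}$ determine the hidden signs in each connected component up to one common sign $\varsigma$. These common signs are independent and uniform.

Consider a component with $N_1$ runs and $N_2$ times. After multiplication by known signs, its data consist of $N_1$ signs of mean $u\varsigma$ and $N_2$ signs of mean $\iota v\varsigma$. Let $m_1$ and $m_2$ be the posterior means of $\varsigma$ given the first and the second group, computed for $\iota=+1$.

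Let $\mathbb Q$ be the law under which the two groups are independent with the same marginals, in every component. It does not depend on $\iota$. By Bayes' rule, the likelihood ratio of a component is $1+\iota m_1m_2$. Its Kullback–Leibler divergence is at most its $\chi^2$-divergence, which equals $\mathbb E m_1^2\;\mathbb E m_2^2$.

By Pinsker's inequality, $\mathbb Em_1^2$ is at most twice the mutual information between $\varsigma$ and the first group. The signs in that group are independent given $\varsigma$, and each carries information at most $u^2$. Hence $\mathbb Em_1^2\le2N_1u^2$, and likewise $\mathbb Em_2^2\le2N_2v^2$. Therefore
$$\mathrm{KL}(\mathbb P_\iota\|\mathbb Q)\le4u^2v^2\;\mathbb E\sum_{\text{components}}N_1N_2 .\tag{14}$$

The sum equals $\sum_{t=0}^nN_1(t)$, where $N_1(t)$ counts the runs in the component of time $t$. Because of the resets, every run has length at most $\ell=3\tau\log n$, except with probability at most $n^{-4}$. Condition on runs satisfying this bound. The labels remain independent and uniform.

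Consider a shortest path that starts at a given run and passes through $i$ labels. It requires $i$ label coincidences between disjoint pairs of times. There are at most $(\ell(n+1))^i$ choices of these times, and each choice has probability $K^{-i}$. The conditional mean of $N_1(t)$ is thus at most
$$\sum_{i\ge0}\big(\ell(n+1)/K\big)^i\le2 .$$
So the expectation in (14) is at most $2(n+1)+(n+1)^2n^{-4}\le3n$. The divergence is then at most $12nu^2v^2=0.03$. By Pinsker's inequality, each $\mathbb P_\iota$ is within $1/8$ of $\mathbb Q$ in total variation. This proves (a).

**Parts (b) and (c).** For (b), use the same construction with $m=M$ and $e\equiv1$. Now $m\lesssim1$, so Steps 2 and 3 hold for all $p,q$. The policy scores do not depend on the state. An actor-only learner can therefore be simulated without $(o_t)$. In Step 5 every run is then its own component, and the sum in (14) equals $n+1$. The conclusion is unchanged.

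For (c), keep the policy class, take uniform transitions, and give $y$ the mean $\iota a^1/(10\sqrt n)$. Then $V_\theta=g_\theta=0$ and $\Gamma(\theta)=\sin\theta/(20\sqrt n)$. By the chain rule, the divergence from the instance in which $y$ has mean zero is at most $1/100$. The argument of Step 3 gives the bound $\Omega(1/n)$. ∎

### C.6 Proof of Proposition 4.11

Let $\ell=\lceil\tau\log n\rceil$, and split the trajectory into $I=\lfloor n/(4\ell)\rfloor$ blocks. Within a block, hold $\theta$ fixed and number the steps $1,\dots,4\ell$. With $\psi_t=\psi_\theta(s_t,a_t)$, compute
$$\hat G=\frac1\ell\Big(\sum_{t=2\ell+1}^{3\ell}\psi_t\Big)\Big(\sum_{t=2\ell+1}^{4\ell}r_t-\sum_{t=1}^{2\ell}r_t\Big).$$

Condition on the history before the block. We have $r_t-J(\theta)=\delta_\theta(O_t)+V_\theta(s_t)-V_\theta(s_{t+1})$. So each bracket is a sum of $O(\ell)$ bounded martingale differences plus a bounded term. Each has fourth moment $O(\ell^2)$, which gives $\mathbb E\|\hat G\|^2\le C$.

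Since $\psi_t$ has mean zero given $\mathcal F_t$, the same decomposition gives
$$\mathbb E\hat G=\frac1\ell\sum_{t=2\ell+1}^{3\ell}\mathbb E\big[\psi_t\delta_\theta(O_t)-\psi_tV_\theta(s_{4\ell+1})\big]=\nabla J(\theta)+O\big((1-1/\tau)^\ell\big).$$
The bias is thus $O(1/n)$.

Following [9], start at $\theta^{(1)}=0$. After block $i$, let $\theta^{(i+1)}$ be the projection of $\theta^{(i)}+\frac{2R}{i+1}\hat G$ onto the unit ball. With $d_i=\mathbb E\|\theta^{(i)}-\theta^*\|^2$, strong concavity gives
$$\mathbb E\big[J(\theta^*)-J(\theta^{(i)})\big]\le\frac{i-1}{4R}\,d_i-\frac{i+1}{4R}\,d_{i+1}+\frac C{i+1}+\frac Cn .$$
Multiply by $i$ and sum, so that the terms in $d_i$ telescope. By concavity, the average of the $\theta^{(i)}$ with weights proportional to $i$ has expected gap $O(1/I)=O(\tau\log n/n)$. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma C.1

Let $\bar G_j(s)$ be the mean of $G_j(O)$ given $s$ under $\pi_{\theta_j}$, with the function $G_j$ held fixed. Put $U_j=Z_{\theta_j}\bar G_j$. By Lemma B.1,
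$$G_j(O_j)-\mathbb E_{\theta_j}G_j=X_j+U_j(s_j)-U_j(s_{j+1}),$$
where
$$X_j=G_j(O_j)-\bar G_j(s_j)+U_j(s_{j+1})-P_{\theta_j}U_j(s_j)$$
is a martingale difference. Replace $X_j$ by zero whenever (i) fails at index $j$. That event is $\mathcal F_j$-measurable, so the martingale property is preserved. Nothing changes when the hypotheses hold.

Since $Z_\theta-I$ has a bounded kernel, (i) gives $|U_j(s)|\lesssim W_j(s)+B_2$. Hence $|X_j|\lesssim B_\infty$, and the conditional variance of $X_j$ is $\lesssim W_j(s_j)^2+B_2^2$.

For $j>u$, Assumption 4.1 gives $\mathbb E[W_j(s_j)^2\mid\mathcal F_{j-1}]\lesssim B_2^2$. By Lemma B.2, w.h.p. $\sum_jW_j(s_j)^2\lesssim B_2^2\ell+B_\infty^2$. A second use of that lemma gives $|\sum_jX_j|\lesssim B_2\sqrt\ell+B_\infty$.

The remaining terms sum to
$$U_u(s_u)-U_{t-1}(s_t)+\sum_{j=u}^{t-2}(U_{j+1}-U_j)(s_{j+1}).$$
The two boundary terms are $\lesssim B_\infty$. A transition enters any given cube with probability at most $\tau/k$. So (i) and (ii) imply
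$$|\bar G_{j+1}(s)-\bar G_j(s)|\lesssim\beta B_\infty(1+kI_j(s)).$$
The right side has integral $\lesssim\beta B_\infty$. By Lemma B.1, the same pointwise bound therefore holds for $U_{j+1}-U_j$.

Finally, Lemma B.2 gives $\sum_jI_j(s_{j+1})\lesssim\ell/k+1$ w.h.p. The last sum is thus $\lesssim\beta B_\infty(\ell+k)$. Since $\beta k\le1$, the lemma follows. ∎

### D.2 Proof of Lemma C.2

Write $T=T_\vartheta$ and $\bar h(\theta,x)=\mathbb E_\theta h(O,x)$, so that $\bar h(\vartheta,x)=-A_\vartheta(x-\bar x_\vartheta)$. Iterating (4) gives
$$\begin{aligned}x_t-\bar x_\vartheta-T^{t-u}(x_u-\bar x_\vartheta)&=\beta\sum_{j=u}^{t-1}T^{t-1-j}\big[h(O_j,x_j)-\bar h(\theta_j,x_j)\big]\\&\quad+\beta\sum_{j=u}^{t-1}T^{t-1-j}\big[\bar h(\theta_j,x_j)-\bar h(\vartheta,x_j)\big].\end{aligned}$$

By Lemma B.1, the second bracket has supremum norm $\lesssim\|\theta_j-\vartheta\|$. We have $\|w\|_1\lesssim1$ and $\beta N\lesssim1$. By Lemma B.3, the second sum therefore contributes $\lesssim\max_j\|\theta_j-\vartheta\|$.

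For the first sum, put $f_j=(T^*)^{t-1-j}w$. Since $\|w\|_2^2\le\|w\|_1\|w\|_\infty$, Lemma B.3 gives
$$\|f_j\|_2\lesssim\sqrt\nu,\qquad\|f_j\|_\infty\lesssim\nu,\qquad\|f_{j+1}-f_j\|_\infty\lesssim\beta\nu .$$
Apply Lemma C.1 to
$$G_j(O)=\langle f_j,h(O,x_j)\rangle=f_j(s)\,\delta(O,x_j)-\Big(\int f_j\Big)\big(x_j(s')-x_j(s)\big),$$
with $W_j=|f_j|+\|f_j\|_1$, $B_2=\sqrt\nu$ and $B_\infty=\nu$. Condition (i) follows from $\|x_j\|_\infty\lesssim1$. Condition (ii) follows from (7), which uses only that bound. The first sum thus contributes
$$\lesssim\beta\big(\sqrt{\nu N}+\nu(1+\beta N)\big)\lesssim\sqrt{\beta\nu}+\beta\nu\lesssim\sqrt{\beta\nu}.$$
This completes the proof. ∎
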